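# Approximate $k$-Cover in Hypergraphs: The Sample Cost of Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an oracle that draws random hyperedges of a weighted hypergraph on $n$ nodes, how many draws does it take to select $k$ nodes with coverage at least $(1-1/e-\epsilon)\mathsf{OPT}$? Sampling algorithms for influence maximization and related network problems use on the order of $\epsilon^{-2}k\log(n/k)/\mathsf{OPT}$ draws. The factor $\epsilon^{-2}$ is statistically unnecessary, because exhaustive search reaches $1-1/e$ without it. We show that it is the price of polynomial running time. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every polynomial-time algorithm needs $\Omega(\epsilon^{-1}k\log(n/k)/\mathsf{OPT})$ draws. Under the planted dense-versus-random conjecture for hypergraphs, it needs $\Omega(\epsilon^{-2}k\log(n/k)/\mathsf{OPT})$ draws, which is tight up to an absolute constant. An assumption of cryptographic strength is unavoidable for the second bound, in the sense that a lower bound beyond order $\epsilon^{-1}$ on efficiently generated instances implies one-way functions.

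## 1 Introduction

Given a weighted hypergraph that is too large to list, the *approximate $k$-cover* problem of Nguyen, Thai, Thai, Vu and Dinh [1] asks for $k$ nodes of nearly maximum coverage, using only randomly sampled hyperedges. The usual target is the ratio $1-1/e-\epsilon$, since any constant above $1-1/e$ is NP-hard [2].

For example, in influence maximization each sample is a reverse reachable set, and producing it takes a graph search [3]. A long line of work therefore tries to draw as few samples as possible [1, 4, 5, 6, 7].

The best worst-case bound in that line has remained
$$O\big(\epsilon^{-2}\,k\log(n/k)/\mathsf{OPT}\big).\tag{1}$$
No information-theoretic argument can show that (1) is necessary. With $O(k\log(n/k)/\mathsf{OPT})$ samples, the $k$-set covering the most samples already has ratio $0.99$. So either efficient algorithms can avoid the factor $\epsilon^{-2}$, or there is a computational obstacle.

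In this paper we identify the obstacle. Take an instance on which beating $1-1/e$ is hard, and surround each node with many *decoys* that cover slightly less. With few samples, no algorithm can tell a real node from its decoys, so it returns mostly decoys and loses $\Theta(\epsilon)$. An unbounded algorithm can absorb this loss, but an efficient one cannot.

If a decoy is a thinned copy of its real node, one omission gives it away, and the argument yields a factor $\epsilon^{-1}$. To obtain $\epsilon^{-2}$, the real nodes must look like independent coins that differ from decoys only by a small bias. At the same time, some $k$ of them must cover almost everything. We obtain both properties from a planted dense subhypergraph.

Our contributions, which hold for all budgets $n^{\theta}\le k\le n^{1-\theta}$, are the following.

- We prove that a factor $\Omega(\epsilon^{-1})$ is necessary in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 1). In particular, at ratio exactly $1-1/e$, efficiency costs more than any polylogarithmic factor in samples.
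- We prove that (1) is optimal among all polynomial-time algorithms under the planted dense-versus-random conjecture (Theorem 2).
- We extend both bounds to adaptive stopping, to small optima, and to influence maximization from reverse reachable sets (Corollary 1).
- We prove that if one-way functions do not exist, a factor $O(\epsilon^{-1})$ suffices on every efficiently generated family of instances (Theorem 3).

## 2 Preliminaries

**Weighted hypergraph.** An instance is a set $V$ of $n$ nodes and a probability distribution $w$ on subsets of $V$, called hyperedges. The oracle returns independent draws $E\sim w$. We write
$$\mathrm{Cov}_w(S)=\Pr_{E\sim w}[E\cap S\ne\emptyset],\qquad \mathsf{OPT}=\max_{|S|\le k}\mathrm{Cov}_w(S).$$

**Parameters.** Fix constants $\theta\in(0,1/2)$ and $a\ge1$. The budget $k=k(n)$ and the rational error $\epsilon=\epsilon(n)$ are computable in polynomial time and satisfy
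$$n^\theta\le k\le n^{1-\theta},\qquad (\log n)^{-a}\le\epsilon\le 1/40.$$
Throughout, $n$ is large. We ignore the exponentially small error of simulating biased coins by fair ones.

**Definition 1 (Solver).** A *$(\rho,C)$-solver* receives $n$, $k$ and a number $\nu$ with $\nu\le\mathsf{OPT}\le2\nu$. It draws at most $Ck\ln(n/k)/\nu$ hyperedges and returns at most $k$ nodes. For all large $n$, their coverage is at least $\rho\,\mathsf{OPT}$ with probability at least $1/2$. The solver is *efficient* if it runs in time polynomial in $n/\nu$.

Supplying $\nu$ only strengthens our lower bounds. We assume that solvers respect their time, sample and output-size limits even when the promise on $\nu$ fails. The following upper bounds are standard, and a proof is in Appendix B.

**Lemma 1.** *Greedy selection on the sample is an efficient $(1-1/e-\epsilon,\,30\epsilon^{-2})$-solver. Exhaustive search on the sample is a $(1-1/e,\,222)$-solver.*

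**Label cover.** An instance is a list of constraints $(u,v,\pi)$, where $u$ is a left vertex, $v$ is a right vertex, and $\pi$ is a partial map from an alphabet $\Sigma$ to itself. A labeling $\sigma$ satisfies the constraint if $\pi(\sigma(u))=\sigma(v)$. The *value* is the largest fraction of constraints that one labeling satisfies.

**Fact 1** (Dinur and Steurer [8, Corollary 1.4]). *For every constant $d>0$, given a label cover instance of size $N$ with $|\Sigma|\le N$, it is NP-hard to decide whether its value is $1$ or at most $(\log N)^{-d}$.*

**Dense versus random.** Fix an integer $r\ge7$. Under $\mathcal Q_N$, each $r$-subset of $N$ vertices is an edge independently with probability $N^{2-r}$. Under $\mathcal P_N$, each vertex is first *planted* independently with probability $N^{-3/4}$. Then $r$-subsets of planted vertices are edges with probability $N^{-(2r-3)/8}$, and all other $r$-subsets with probability $N^{2-r}$, independently.

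**Conjecture 1.** *For every fixed $r\ge7$, the acceptance probabilities of any randomized polynomial-time test under $\mathcal P_N$ and $\mathcal Q_N$ differ by $o(1)$.*

This is one parameter setting of the planted form of the hypergraph dense-versus-random conjecture [9, 10]. The planted form is a stronger assumption than the one in [10], where the dense instance is adversarial. Dhawan, Mao and Wein [11, Theorem 2.2] prove that no polynomial of degree $N^{o(1)}$ weakly separates these two distributions. In their notation, our setting is $\gamma=1/4$, $\beta=r-2$ and $\alpha=(2r-3)/8>\beta\gamma$.

### 2.1 Applications and Related Work

**Table 1.** The factor $C$ in $Ck\ln(n/k)/\mathsf{OPT}$ samples, for ratio $1-1/e-\epsilon$.

| Result | Time | Assumption | Factor $C$ |
|---|---|---|---|
| Exhaustive search | unbounded | none | $O(1)$ |
| Greedy methods [1, 5] | polynomial | none | $O(\epsilon^{-2})$ |
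| Theorem 1 | polynomial | $\mathsf{NP}\not\subseteq\mathsf{BPP}$ | $\Omega(\epsilon^{-1})$ |
| Theorem 2 | polynomial | Conjecture 1 | $\Omega(\epsilon^{-2})$ |
| Theorem 3 (generated instances) | polynomial | no one-way functions | $O(\epsilon^{-1})$ |

**Influence maximization and $k$-cover.** The framework of [1] includes influence maximization, landmark selection and $k$-dominating set. Its algorithms BCA and DTA reduce the space while keeping the sample bound (1). The minimum sample thresholds of [6] are defined by the estimation conditions of one analysis, so they do not constrain arbitrary algorithms. Seddighin [12] and Zhang [13] recently removed the factor $k$ from the *running time* of influence maximization. The impossibility results of [14] concern a different model, in which a sample is a set together with its value. We know of no earlier lower bound on sampled hyperedges that diverges as the ratio approaches $1-1/e$.

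**Time versus samples.** Tradeoffs of this kind were first derived from cryptographic and average-case assumptions [15, 16]. Zhang, Wainwright and Jordan [17] used a worst-case assumption for sparse regression. Blanc, Koch, Strassle and Tan [18] obtained tradeoffs from NP-hardness for specially constructed concept classes, and asked about settings beyond PAC learning. Theorem 1 provides one, by a different mechanism.

**Borrowed tools.** The base hyperedges in Section 3.3 are a sampled version of Feige's gadget [2]. Lemma 7 uses the standard second-moment method for mixtures. Theorem 3 combines the concave rounding objective of Dughmi, Roughgarden and Yan [19], the stochastic mixability argument for fast rates [20], and prediction by inversion [21]. Its role resembles that of the barriers for learning in [22].

## 3 Decoy Hypergraphs

We first describe a construction shared by both lower bounds, and then apply it to label cover.

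### 3.1 Blocks, Real Nodes and Decoys

Each reduction starts from an object of size $N$ and sets
$$b=\lceil50/\theta\rceil,\quad n=N^b,\quad M=\lfloor\sqrt{n/k}\rfloor,\quad \eta=20\epsilon,\quad q=\lceil4/\epsilon\rceil,\quad c=10^{-5}.$$
For large $N$ we have $M\ge N^{24}$, $k\ge N^{50}$, $1/\epsilon\le N$ and $\eta\le1/2$. We run solvers with $\nu=1/2$. Since $n/k\le M^3$, the limit $T$ on the number of draws satisfies
$$T/k\le6C\ln M.\tag{2}$$

**Definition 2 (Block).** A *block* with budget $k_0\le N$ consists of a set $Z$ of at most $N^3$ *names*, an index $\iota(z)\in[M]$ for each name, and a distribution on subsets of $Z\times[M]$. The node $(z,\iota(z))$ is *real*, and the other copies of $z$ are *decoys*. The block is *sound* if every set $A$ of at most $k_0/\epsilon$ decoys has coverage at most $\phi(|A|/k_0)$, where
$$\phi(x)=1-e^{-(1-\eta)x}+\epsilon .$$

The indices $\iota(z)$ are always independent and uniform.

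An instance is assembled from $J=\lceil k/k_0\rceil$ blocks. Each block is allotted $\lfloor n/J\rfloor\ge M^2$ nodes of $V$, and unused nodes lie in no hyperedge. The oracle picks a uniform block and draws from it.

Write $S_j$ for the part of $S$ in block $j$. We say that $S$ *exposes* block $j$ if $|S_j|\le k_0/\epsilon$ and $S_j$ contains a real node.

### 3.2 Analysis for Arbitrary Blocks

A good solution has to expose many blocks.

**Lemma 2.** *Suppose all blocks are sound. If $|S|\le k$ and $S$ exposes at most $\epsilon J$ blocks, then $\mathrm{Cov}_w(S)\le1-1/e-4\epsilon$.*

*Proof.* Since $k\le Jk_0$, at most $\epsilon J$ blocks have $|S_j|>k_0/\epsilon$. Bound the coverage by $1$ in these blocks and in the exposed ones, and use soundness in the others. The function $\phi$ is nonnegative, increasing and concave, so
$$\mathrm{Cov}_w(S)\le2\epsilon+\frac1J\sum_j\phi\Big(\frac{|S_j|}{k_0}\Big)\le2\epsilon+\phi(1)\le 1-\frac{1+\eta}{e}+3\epsilon .$$
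Finally, $\eta/e\ge7\epsilon$. ∎

The next lemma limits exposure, regardless of running time.

**Lemma 3.** *Let $\iota$ be uniform on $[M]$, and let $X$ have law $P_i$ given $\iota=i$. Suppose that some law $Q$ satisfies*
$$\mathbb E_Q\big[(dP_i/dQ)^2\big]\le M^{1/4}\quad\text{for all } i.\tag{3}$$
*If $I\subseteq[M]$ is computed from $X$ and independent coins, and always $|I|\le N^2$, then $\Pr[\iota\in I]\le N^{-8}$.*

*Proof.* Put $L_i=dP_i/dQ$. By Cauchy–Schwarz,
$$\Pr[\iota\in I]=\frac1M\sum_i\mathbb E_Q[L_i\mathbf 1_{i\in I}]\le\frac1M\Big(\sum_i\mathbb E_QL_i^2\Big)^{1/2}\big(\mathbb E_Q|I|\big)^{1/2}\le NM^{-3/8}\le N^{-8}.\qquad∎$$

Call a name $z$ *hidden* if (3) holds for $\iota(z)$ and some $X$ that includes the $T$ hyperedges. We allow conditioning on variables independent of $\iota(z)$.

For a hidden name $z$ in block $j$, apply Lemma 3 to the set of returned copies of $z$, replaced by $\emptyset$ when $|S_j|>k_0/\epsilon$. A union bound over names gives
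$$\text{all names of block } j \text{ are hidden}\ \Longrightarrow\ \Pr[S\text{ exposes block }j]\le N^{-5}.\tag{4}$$

### 3.3 Analysis of Label Cover Blocks

Take a label cover instance of size $N$. Replace each left vertex $u$ by $\deg(u)$ clones. To draw a constraint, draw an original one and replace its left vertex by a uniform clone. This preserves the value, because for a fixed right labeling all clones of $u$ have the same best label. The left vertex of a random constraint is now uniform on the set $U$ of clones.

Put $k_0=|U|\le N$ and $Z=U\times\Sigma$.

> **Algorithm 1: One hyperedge of a label cover block**
> 1. Draw the right vertex $v$ of a random constraint. Conditionally on $v$, draw $q$ independent constraints $(u_i,v,\pi_i)$.
> 2. Draw a uniform function $h:\Sigma\to[q]$. Form the *base hyperedge* $B=\{(u_i,\sigma): i\in[q],\ h(\pi_i(\sigma))=i\}$.
> 3. For each $z\in B$, output its real copy, and output each of its decoys independently with probability $1-\eta$.

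**Lemma 4.** *If the value is $1$, some $k_0$ real nodes have coverage $1$ in the block. If the value is at most $\epsilon^9/10^4$, the block is sound.*

The proof, a list-decoding argument, is in Appendix B.

**Theorem 1.** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, there is no efficient $(1-1/e-\epsilon,\ c/\epsilon)$-solver.*

*Proof.* Apply Fact 1 with $d=10a$, so that $(\log N)^{-d}\le\epsilon^9/10^4$ for large $N$. Assemble $J$ blocks from the given instance, with independent indices, and run the solver. Estimate the coverage of its output $S$ from $n$ fresh draws, and accept if the estimate exceeds $1-1/e-3\epsilon$. This takes polynomial time. The estimate is accurate to $\epsilon/2$ with probability $1-o(1)$.

• *The value is $1$.* The budget suffices to cover $J-1$ blocks completely, so $\mathsf{OPT}\ge1-1/J\ge1-\epsilon$. With probability at least $1/2$,
$$\mathrm{Cov}_w(S)\ge(1-1/e-\epsilon)(1-\epsilon)\ge1-1/e-2\epsilon.\tag{5}$$
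We therefore accept with probability at least $1/2-o(1)$.

• *The value is small.* Fix a name $z$ in block $j$ and condition on all other indices. Let $X$ record the block, the base hyperedge and the output of each of the $T$ draws. Let $Q$ be its law when all $M$ copies of $z$ behave as decoys.

Call a draw *active* if it selects block $j$ and has $z\in B$. Each of the $q$ constraints puts $z$ in $B$ with probability at most $1/(qk_0)$. So a draw is active with probability at most $1/(Jk_0)\le1/k$.

An active draw contributes the factor $\mathbf 1[\text{copy } i \text{ is present}]/(1-\eta)$ to $dP_i/dQ$. This factor has second moment $1/(1-\eta)\le1+2\eta$. Other draws contribute $1$. By (2),
$$\mathbb E_Q[(dP_i/dQ)^2]\le(1+2\eta/k)^T\le M^{12\eta c/\epsilon}\le M^{1/4}.$$
Thus every name is hidden. By (4) and Markov's inequality, $S$ exposes more than $\epsilon J$ blocks with probability $o(1)$. By Lemmas 4 and 2, we accept with probability $o(1)$.

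Repetition now gives a $\mathsf{BPP}$ algorithm for an NP-hard problem. ∎

**Remark.** Since $a$ is arbitrary, Theorem 1 excludes efficient $(1-1/e,C)$-solvers for every polylogarithmic $C$, whereas $C=222$ suffices without a time limit. The ratio itself is efficiently attainable with more samples. Greedy guarantees $1-(1-1/k)^k=1-1/e+\Omega(1/k)$ on the sample, so $C=O(k^2)$ is enough.

## 4 A Tight Lower Bound

We now build blocks in which a decoy differs from a real node only by a small bias. In this section $\epsilon$ is a constant and $C=c/\epsilon^2$.

### 4.1 Blocks from Random Hypergraphs

Fix an integer $r\ge\max\{7,\,24Cqb\}$. Let $G$ be a large multiple of $r$, and put
$$N=(qG)^4,\qquad k_0=qG/r,\qquad p=(1-\eta)/q.$$
Partition $[N]$ into $G$ fixed groups of equal size. An $r$-set is *transversal* if its vertices lie in distinct groups.

Given an $r$-uniform hypergraph $H$ on $[N]$, list its transversal edges in uniformly random order. If there are more than $N^3$, use the empty list. The names are the positions in this list, so a name does not spell out the vertices of its edge. For each name $z$ and each group $g$ that its edge meets, choose an independent uniform color $\chi(z,g)\in[q]$. The order and the colors stay fixed across draws.

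> **Algorithm 2: One hyperedge of the block built from $H$**
> 1. Pick a uniform group $g$. Give each vertex of $g$ an independent uniform *symbol* in $[q]$.
> 2. For each name $z$ that meets $g$, output its real copy if the symbol of its vertex in $g$ equals $\chi(z,g)$.
> 3. For each name $z$ that meets $g$, output each of its decoys independently with probability $p$.

Consider $q$ names that share a vertex and have distinct colors there. Exactly one of their real copies appears whenever that group is picked. The planted part of $H$ provides this pattern in almost all groups at once.

### 4.2 The Analysis

**Lemma 5.** *The block is sound for every $H$.*

*Proof.* Take $s$ decoys, of which $s_g$ meet group $g$. Then $\sum_gs_g=rs$. By concavity and inequality (10) of Appendix A, their coverage is
$$\frac1G\sum_g\big(1-(1-p)^{s_g}\big)\le1-(1-p)^{rs/G}\le1-e^{-prs/G}+p .$$
Here $prs/G=(1-\eta)s/k_0$ and $p\le\epsilon$. ∎

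**Lemma 6.** *If $H\sim\mathcal P_N$, then with probability $1-o(1)$ some set of at most $k_0$ real nodes has coverage at least $1-\epsilon/2$ in the block.*

*Proof.* The expected number of edges is $O(N^2)$, so the list is discarded with probability $o(1)$.

Each group contains a planted vertex independently with probability at least $1-e^{-q}\ge1-\epsilon/8$. Hence, with probability $1-o(1)$, at least $(1-\epsilon/4)G$ groups do. Condition on such a planted set, and choose one planted *representative* in each of these groups.

A *slot* is a pair consisting of a represented group and a color. An edge on representatives *occupies* the $r$ slots given by its groups and colors.

Any set of at least $\epsilon qG/4$ slots contains $\lceil\epsilon G/4\rceil$ slots in distinct groups. Each $r$-subset of those is the slot set of an edge independently with probability $(qG)^{3/2-r}q^{-r}$. The probability that none is so occupied is at most
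$$\exp\Big(-\binom{\lceil\epsilon G/4\rceil}{r}(qG)^{3/2-r}q^{-r}\Big)=\exp\big(-\Omega(G^{3/2})\big).$$
There are at most $2^{qG}$ sets of slots. So with probability $1-o(1)$, every set of at least $\epsilon qG/4$ slots contains the slot set of an edge.

Take a maximal family of edges on representatives with disjoint slot sets. It has at most $qG/r=k_0$ members. By maximality it occupies at least $(1-\epsilon/2)qG$ slots.

The real copies of these edges cover a draw whenever its group and the symbol of the representative form an occupied slot. Each slot occurs with probability $1/(qG)$, which proves the lemma. ∎

**Lemma 7.** *Suppose one block is built from $H\sim\mathcal Q_N$, independently of the other blocks. Any algorithm whose number of draws satisfies (2) exposes that block with probability $o(1)$.*

*Proof.* Condition on the length of the list, which is at most $N^3$. The list is a uniform sequence of distinct transversal $r$-sets, and there are $\Omega(N^r)$ such sets. Drawing its entries independently changes its law by $O(N^{6-r})=o(1)$ in total variation. We work with independent entries and show that every name is hidden. The lemma then follows from (4).

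• *The likelihood ratio.* Fix $z$. Condition on the other blocks, the other edges, the other indices, the $r$ groups met by $z$, and all colors. What remains random in the instance is $\iota(z)$ and the tuple $x$ of vertices of $z$. These are independent, and $x$ has one independent uniform vertex in each of its groups.

Let $X$ record the block and the output of each draw, together with the group and the symbols for draws in our block. Let $Q$ be its law when all copies of $z$ behave as decoys. This law does not depend on $x$.

Call a draw *active* if it selects our block and a group met by $z$. In an active draw, let $Y$ indicate that copy $i$ of $z$ is present. Let $\xi(x)$ indicate that the symbol of the relevant vertex of $x$ matches the color of $z$. Then $dP_i/dQ=\mathbb E_xL_x$, where
$$L_x=\prod_{\text{active draws}}\Big(\frac{Y\xi(x)}{p}+\frac{(1-Y)(1-\xi(x))}{1-p}\Big).$$
The second moment in (3) equals $\mathbb E_{x,x'}\mathbb E_Q[L_xL_{x'}]$, for independent tuples $x,x'$.

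• *One draw.* Given that a draw is active in a particular group, the product of its two factors has expectation
$$\frac{\Pr[\xi(x)=\xi(x')=1]}{p}+\frac{\Pr[\xi(x)=\xi(x')=0]}{1-p}.$$
If $x$ and $x'$ differ in that group, the two indicators are independent. The expectation is then
$$\frac{q^{-2}}{p}+\frac{(1-1/q)^2}{1-p}=1+\frac{(1/q-p)^2}{p(1-p)}\le1+\frac{4\eta^2}{q}.$$
If they agree, it is $\frac1{qp}+\frac{1-1/q}{1-p}\le3$.

• *All draws.* Each group of the block is selected with probability $1/(JG)$. Put $\mu=T/(JG)$. If $x$ and $x'$ agree in $d$ groups, independence of the draws gives
$$\mathbb E_Q[L_xL_{x'}]\le\Big(1+\frac{2d+4r\eta^2/q}{JG}\Big)^T\le\exp\big(2\mu d+4\eta^2\mu r/q\big).$$
Since $d$ is binomial with parameters $r$ and $G/N$,
$$\mathbb E_Q[(dP_i/dQ)^2]\le\big(1+e^{2\mu}G/N\big)^r\exp\big(4\eta^2\mu r/q\big).\tag{6}$$

By (2), $\mu r/q=T/(Jk_0)\le6C\ln M$. So the last factor of (6) is at most $M^{24\eta^2C}=M^{0.096}$.

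The choice of $r$ and the bound $\ln M\le b\ln N$ give $2\mu\le\frac12\ln N$. Also $G/N\le N^{-3/4}$. So the first factor is at most $(1+N^{-1/4})^r\le2$, and (3) holds. ∎

These three lemmas yield the main theorem.

**Theorem 2.** *Assume Conjecture 1. For every constant $\epsilon\le1/40$, there is no efficient $(1-1/e-\epsilon,\ c/\epsilon^2)$-solver. Hence the polynomial-time sample complexity of approximate $k$-cover is*
$$\Theta\big(\epsilon^{-2}k\ln(n/k)/\mathsf{OPT}\big),$$
*with constants independent of $\epsilon$ and $\theta$.*

*Proof.* Suppose such a solver exists. Given $H$, choose a uniform position $j\in[J]$ and build block $j$ from $H$. Build the other blocks from independent samples of $\mathcal P_N$. Run the solver, and accept if its output exposes block $j$. The test chose the indices itself, so it can check this in polynomial time.

If $H\sim\mathcal Q_N$, the test accepts with probability $o(1)$ by Lemma 7.

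If $H\sim\mathcal P_N$, the blocks are independent and identically distributed. By Lemma 6 and Markov's inequality, with probability $1-o(1)$ all but an $\epsilon/4$ fraction of them satisfy the conclusion of Lemma 6. The budget suffices for $J-1$ blocks, so in that event $\mathsf{OPT}\ge1-\epsilon$.

Thus (5) holds with probability at least $1/2-o(1)$. When it does, Lemmas 5 and 2 show that more than $\epsilon J$ blocks are exposed. The position $j$ is independent of the blocks and of the output. So the test accepts with probability at least $\epsilon/2-o(1)$.

This is a constant advantage for infinitely many $N$, contradicting Conjecture 1. The matching upper bound is Lemma 1. ∎

## 5 Extensions

We transfer the lower bounds to the settings used in applications, and then explain why Theorem 2 rests on an average-case assumption.

### 5.1 Adaptive Sampling and Network Applications

**Corollary 1.** *With a smaller absolute constant $c$ and $\epsilon\le1/80$, Theorems 1 and 2 also hold for each of the following classes of polynomial-time algorithms.*

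1. *Algorithms that stop adaptively, succeed with probability $2/3$, and make at most $Ck\ln(n/k)/\mathsf{OPT}$ draws in expectation.*
2. *Solvers that need only work when $\mathsf{OPT}\in[\kappa/2,\kappa]$, for a given polynomial-time computable $\kappa\in[n^{-O(1)},1]$.*
3. *Solvers for influence maximization in the independent cascade model, or for directed $k$-dominating set, that see the graph only through random reverse reachable sets.*

*Proof.* Both reductions rely on correctness only when $\mathsf{OPT}\ge1-\epsilon$, and both need only a constant success probability. It therefore suffices to solve such instances $w$.

(1) Stop after $12Ck\ln(n/k)$ draws. By Markov's inequality, this loses at most $1/6$ in success probability.

(2) Answer each request by a draw from $w$ with probability $\kappa$, and by the empty hyperedge otherwise. All coverages are multiplied by $\kappa$. With $\nu=\kappa/2$, at most $4Ck\ln(n/k)$ draws from $w$ are used with probability $1-o(1)$.

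(3) Form a graph with sources $V$ and $n$ sinks. Each sink receives arcs of probability $1$ from the nodes of an independent hyperedge drawn from $w$. Influence and domination coincide in this graph. We draw a sink's hyperedge when that sink is first chosen as a root, so each reverse reachable set costs at most one draw.

By (9) and a union bound, with probability $1-o(1)$ every seed set $S$ of size at most $k$ reaches a fraction
$$\tfrac12\mathrm{Cov}_w(S\cap V)\pm O\big(\sqrt{k\ln n/n}\big)$$
of the $2n$ vertices. The error term is $o(\epsilon)$. Run the graph solver with $\nu=1/3$ and discard the sinks from its output. This gives ratio $1-1/e-2\epsilon$ for $w$, from at most $4Ck\ln(n/k)$ draws. The budget $k(2n)$ lies in the allowed range with $\theta/2$ in place of $\theta$. ∎

Adaptive schemes such as DTA [1] can still save samples on easy inputs. Under Conjecture 1, they cannot improve the order of (1) in the worst case.

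### 5.2 Going Beyond $\epsilon^{-1}$ Requires One-Way Functions

A *generator* is a randomized polynomial-time algorithm that, on input $1^n$, outputs a circuit sampling a distribution $w$ on subsets of $n$ nodes. The hard instances of Section 4 are produced in this way. An algorithm may depend on the generator, but it sees only draws from $w$ and never the circuit.

**Fact 2** (Impagliazzo and Luby [23]). *Suppose one-way functions do not exist. For every polynomial-time computable family $f_n$ and every polynomial $P$, there is a randomized polynomial-time algorithm $\mathrm{Inv}$ such that, for infinitely many $n$ and uniform $\omega$, the pairs $(\omega,f_n(\omega))$ and $(\mathrm{Inv}(f_n(\omega)),f_n(\omega))$ are within total variation distance $1/P(n)$.*

For $x$ in $\mathcal X=\{x\in\mathbb R_{\ge0}^V:\sum_vx_v=k\}$, define
$$\ell(x,E)=\exp\Big(-\sum_{v\in E}x_v\Big),\qquad F_w(x)=1-\mathbb E_{E\sim w}\,\ell(x,E).$$
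The function $F_w$ is concave, and $F_w(\mathbf 1_S)\ge(1-1/e)\mathrm{Cov}_w(S)$. To *round* $x$, draw $k$ nodes independently from $x/k$. The expected coverage is at least $F_w(x)$, because $(1-y/k)^k\le e^{-y}$ for $0\le y\le k$.

Let $\bar w_t$ be the conditional law of $E_t$ given $E_1,\dots,E_{t-1}$, when $w$ comes from the generator.

> **Algorithm 3: Averaging predictive solutions**
> 1. For $t=1,\dots,T$, use $E_1,\dots,E_{t-1}$ to find $x_t\in\mathcal X$ with
> $$F_{\bar w_t}(x_t)\ge\max_{x\in\mathcal X}F_{\bar w_t}(x)-1/T.\tag{7}$$
> 2. Round $\bar x=\frac1T\sum_tx_t$ independently $\lceil20/\epsilon\rceil$ times.
> 3. Return the rounded set with the best coverage on $O(\epsilon^{-2}\log(1/\epsilon)/\nu)$ fresh draws.

**Lemma 8.** *Let $S^*$ be an optimal $k$-set for $w$. If (7) always holds, then with probability at least $0.96$,*
$$F_w(\bar x)\ge F_w(\mathbf 1_{S^*})-\frac{16}{T}\ln\Big(5000\binom nk\Big).\tag{8}$$

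The proof is in Appendix B.

**Theorem 3.** *Suppose one-way functions do not exist. Consider a generator whose instances have $\mathsf{OPT}\ge\nu$ with probability $1-o(1)$, for a known $\nu\ge n^{-O(1)}$. Then some polynomial-time algorithm draws $O(\epsilon^{-1}k\ln(n/k)/\nu)$ hyperedges and, for infinitely many $n$, attains ratio $1-1/e-\epsilon$ with probability at least $0.9$. The probability includes the choice of the instance, and the constant in the sample bound is absolute.*

*Proof.* Let $T$ be the least power of two that is at least $128k\ln(n/k)/(\epsilon\nu)$.

• *Implementing Step 1.* Apply Fact 2 to the map that takes $t\in[T]$, the generator's coins and the coins of $T$ draws, and outputs $(t,E_1,\dots,E_{t-1})$. A uniform preimage yields a circuit from the posterior distribution. Running that circuit on fresh coins yields a draw from $\bar w_t$.

For each $t$, produce $m=\mathrm{poly}(n,T)$ such draws by independent inversions. The function $\ell(\cdot,E)$ is $1$-Lipschitz in the $\ell_1$ norm, and $\mathcal X$ has a $\frac1{12T}$-net of size $(nT)^{O(n)}$. By (9), the empirical version of $F_{\bar w_t}$ is therefore uniformly accurate to $\frac1{3T}$, except with probability $e^{-n}$. It is concave, so we can maximize it to within $\frac1{3T}$ in polynomial time.

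Using $\mathrm{Inv}$ in place of exact inversion adds failure probability at most $mT^2/P(n)$, which is $o(1)$ for a suitable $P$. Thus, for infinitely many $n$, (7) holds for all $t$ with probability $1-o(1)$. For the analysis, replace any failing $x_t$ by an exact maximizer.

• *Solution quality.* By Lemma 8 and the choice of $T$, with probability at least $0.96-o(1)$,
$$F_w(\bar x)\ge(1-1/e-\epsilon/4)\mathsf{OPT}.$$
A rounded set has coverage at most $\mathsf{OPT}$ and expected coverage at least $F_w(\bar x)$. It therefore has ratio at least $1-1/e-\epsilon/2$ with probability at least $\epsilon/4$. Some rounding achieves this, except with probability $e^{-5}<0.01$.

By (9), Step 3 estimates all candidates to within $\epsilon\,\mathsf{OPT}/4$, except with probability $0.01$. It uses $o(T)$ draws and loses at most $\epsilon/2$ in the ratio. ∎

## 6 Conclusion

The dependence on $\epsilon$ in the sample complexity of approximate $k$-cover is computational. It is absent with unlimited time, at least $\epsilon^{-1}$ in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$, and exactly of order $\epsilon^{-2}$ under the planted dense-versus-random conjecture. It remains open whether the tight bound follows from one-way functions alone, and whether it extends to polynomially small $\epsilon$.

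## References

[1] H. Nguyen, P. Thai, M. Thai, T. Vu, T. Dinh. Approximate k-cover in hypergraphs: efficient algorithms, and applications. arXiv:1901.07928, 2019.

[2] U. Feige. A threshold of ln n for approximating set cover. JACM, 1998.

[3] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA, 2014.

[4] Y. Tang, X. Xiao, Y. Shi. Influence maximization: near-optimal time complexity meets practical efficiency. SIGMOD, 2014.

[5] Y. Tang, Y. Shi, X. Xiao. Influence maximization in near-linear time: a martingale approach. SIGMOD, 2015.

[6] H. Nguyen, M. Thai, T. Dinh. Stop-and-stare: optimal sampling algorithms for viral marketing in billion-scale networks. SIGMOD, 2016.

[7] J. Tang, X. Tang, X. Xiao, J. Yuan. Online processing algorithms for influence maximization. SIGMOD, 2018.

[8] I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC, 2014. arXiv:1305.1979.

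[9] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest k-subgraph. STOC, 2010.

[10] E. Chlamtáč, M. Dinitz, Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. SODA, 2017.

[11] A. Dhawan, C. Mao, A. Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135, 2023.

[12] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[13] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

[14] E. Balkanski, A. Rubinstein, Y. Singer. The limitations of optimization from samples. STOC, 2017.

[15] S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. SIAM J. Comput., 2000.

[16] A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NIPS, 2013.

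[17] Y. Zhang, M. Wainwright, M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. COLT, 2014.

[18] G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

[19] S. Dughmi, T. Roughgarden, Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. STOC, 2011.

[20] T. van Erven, P. Grünwald, N. Mehta, M. Reid, R. Williamson. Fast rates in statistical and online learning. JMLR, 2015.

[21] R. Impagliazzo, L. Levin. No better ways to generate hard NP instances than picking uniformly at random. FOCS, 1990.

[22] B. Applebaum, B. Barak, D. Xiao. On basing lower-bounds for learning on worst-case assumptions. FOCS, 2008.

[23] R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. FOCS, 1989.

## A Inequalities

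Let $\bar Y$ be the average of $T$ independent copies of a variable $Y\in[0,1]$ with mean at most $m$. Bernstein's inequality gives
$$\Pr\big[|\bar Y-\mathbb EY|>s\big]\le2\exp\Big(-\frac{Ts^2}{2m+2s/3}\Big).\tag{9}$$

For $0<p\le1/2$ and $y\ge0$,
$$(1-p)^{y/p}\ge e^{-y}-p.\tag{10}$$
Indeed, $\ln(1-p)\ge-p-p^2$, so the left side is at least $e^{-y}(1-yp)$, and $ye^{-y}\le1$.

## B Omitted Proofs

### B.1 Proof of Lemma 1

Let $\zeta\in(0,1)$ and $T=\lfloor30\zeta^{-2}k\ln(n/k)/\nu\rfloor$. By (9), the empirical coverage of a fixed $k$-set errs by more than $\zeta\,\mathsf{OPT}/2$ with probability at most $2e^{-T\zeta^2\nu/10}$. There are at most $e^{2k\ln(n/k)}$ such sets, so with probability $1-o(1)$ none errs by that much.

A $\rho$-approximate set for the sample is then $(\rho-\zeta)$-approximate for $w$. For greedy, take $\rho=1-1/e$ and $\zeta=\epsilon$. For exhaustive search, take $\rho=1$ and $\zeta=1/e$. ∎

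### B.2 Proof of Lemma 4

• *Value $1$.* Let $\sigma$ satisfy all constraints, and select the real copies of $(u,\sigma(u))$ for $u\in U$. In any draw, the index $i=h(\sigma(v))$ has $(u_i,\sigma(u_i))\in B$. So the draw is covered.

• *Small value: base hyperedges.* Put $\delta=\epsilon^9/10^4$. We first show that every $D\subseteq Z$ with $|D|\le k_0/\epsilon$ satisfies
$$\Pr[B\cap D\ne\emptyset]\le1-e^{-|D|/k_0}+\epsilon.\tag{11}$$
Let $D_u=\{\sigma:(u,\sigma)\in D\}$, $Y_i=\pi_i(D_{u_i})$ and $\lambda=4q/\epsilon^2$. Each $u_i$ is uniform, so $\mathbb E|D_{u_i}|=|D|/k_0\le1/\epsilon$. Hence some $|D_{u_i}|$ exceeds $\lambda$ with probability at most $q/(\epsilon\lambda)=\epsilon/4$.

Consider the following random labeling. Each $u$ takes a uniform element of $D_u$. Independently, each $v$ draws a constraint $(u',v,\pi')$ conditionally on $v$, and takes the image under $\pi'$ of a uniform element of $D_{u'}$. Undefined choices are made arbitrarily. The expected value of this labeling is at least
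$$\lambda^{-2}\Pr\big[Y_1\cap Y_2\ne\emptyset,\ |D_{u_1}|\le\lambda,\ |D_{u_2}|\le\lambda\big],$$
and it is at most $\delta$. Since $q\le5/\epsilon$, the sets $Y_i$ fail to be pairwise disjoint with probability at most
$$\epsilon/4+\tbinom q2\lambda^2\delta\le3\epsilon/4.$$

The set $D$ meets $B$ exactly when $h(y)=i$ for some $i$ and some $y\in Y_i$. If the $Y_i$ are disjoint, this has probability
$$1-(1-1/q)^{\sum_i|Y_i|}\le1-(1-1/q)^{\sum_i|D_{u_i}|}$$
over $h$. By Jensen's inequality,
$$\Pr[B\cap D\ne\emptyset]\le1-(1-1/q)^{q|D|/k_0}+3\epsilon/4.$$
Inequality (10) with $p=1/q\le\epsilon/4$ now gives (11).

• *Small value: decoys.* Let $A$ be a set of at most $k_0/\epsilon$ decoys. Toss their coins from Step 3 of Algorithm 1 before drawing $B$. Let $D$ be the set of names that have a surviving copy in $A$.

Then $D$ is independent of $B$, $|D|\le|A|$, and $\mathbb E|D|\le(1-\eta)|A|$. The set $A$ covers the draw exactly when $D$ meets $B$. By (11) and concavity, its coverage is at most $\phi(|A|/k_0)$. ∎

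### B.3 Proof of Lemma 8

Condition on the algorithm's coins, which are independent of the instance and the draws. For each $k$-set $S$, define
$$u_t=\ell(x_t,E_t)-\ell(\mathbf 1_S,E_t),\qquad y_t=u_t+u_t^2/4,\qquad \Pi_S=\prod_{t=1}^T(1+y_t/16).$$
Here $|u_t|\le1$ and $|y_t|\le\frac54|u_t|$, so all factors are positive.

• *An upper bound on $\Pi_{S^*}$.* For $\alpha,\beta\in[0,1]$,
$$2\big(\alpha-\sqrt{\alpha\beta}\big)=(\alpha-\beta)+\big(\sqrt\alpha-\sqrt\beta\big)^2\ge(\alpha-\beta)+(\alpha-\beta)^2/4.$$
Fix $S$. The midpoint $x'=(x_t+\mathbf 1_S)/2$ lies in $\mathcal X$ and satisfies $\ell(x',E)=\sqrt{\ell(x_t,E)\,\ell(\mathbf 1_S,E)}$. Hence, by (7),
$$\mathbb E[y_t\mid E_1,\dots,E_{t-1}]\le2\big(F_{\bar w_t}(x')-F_{\bar w_t}(x_t)\big)\le2/T.$$
It follows that $\mathbb E\,\Pi_S\le(1+\frac1{8T})^T\le2$. By Markov's inequality, with probability at least $0.98$,
$$\Pi_{S^*}\le\sum_S\Pi_S\le100\binom nk.\tag{12}$$

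• *A lower bound on $\Pi_{S^*}$.* Now condition on $w$ and take $S=S^*$. Given the earlier draws, the mean of $u_t$ is
$$\Delta_t=F_w(\mathbf 1_{S^*})-F_w(x_t).$$
Since $1/(1+s)\le1-s+2s^2$ for $s\ge-1/2$,
$$\frac1{1+y_t/16}\le1-\frac{u_t}{16}-\frac{u_t^2}{64}+\frac{25u_t^2}{2048}\le1-\frac{u_t}{16}.$$
So $e^{\Delta_t/16}/(1+y_t/16)$ has conditional mean at most $e^{\Delta_t/16}(1-\Delta_t/16)\le1$. The product of these variables therefore has mean at most $1$. With probability at least $0.98$,
$$\exp\Big(\frac1{16}\sum_t\Delta_t\Big)\le50\,\Pi_{S^*}.\tag{13}$$

Together, (12) and (13) give $\sum_t\Delta_t\le16\ln\big(5000\binom nk\big)$ with probability at least $0.96$. Concavity gives $F_w(\bar x)\ge\frac1T\sum_tF_w(x_t)$, and (8) follows. ∎
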